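# Minimax Optimal Goal-Oriented Reinforcement Learning under Unknown Non-Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic regret in stochastic shortest path problems whose costs and transitions change between episodes. Chen and Luo (2022) attained the minimax rate when the total variations $\Delta_c$ and $\Delta_P$ are known. Without this knowledge, their bound loses polynomial factors in the optimal cost $B_\star$ and in the number of states $S$, and they left both losses as open problems. We remove both. A single algorithm has regret

$$\tilde O\Big(\min\Big\{B_\star\sqrt{SALK},\ \ B_\star\sqrt{SAK}+\big(B_\star SAT_\star(\Delta_c+B_\star^2\Delta_P)\big)^{1/3}K^{2/3}\Big\}\Big)$$

plus explicit lower-order terms. Here $A$ is the number of actions, $K$ the number of episodes, $L$ the number of stationary pieces, and $T_\star$ the optimal hitting time from the initial state. The algorithm is given none of $\Delta_c$, $\Delta_P$, $L$, $T_\star$, and both rates are minimax optimal up to logarithmic factors.

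## 1 Introduction

In the Stochastic Shortest Path (SSP) model, a learner must repeatedly reach a goal state as cheaply as possible. When the environment changes over time, the natural benchmark is the optimal policy of each episode. The excess cost over this benchmark is the *dynamic regret*.

Chen and Luo (2022) introduced this problem. They proved the lower bound $\Omega((B_\star SAT_\star(\Delta_c+B_\star^2\Delta_P))^{1/3}K^{2/3})$ and matched it with an algorithm tuned to $\Delta_c$, $\Delta_P$ and $T_\star$ (their Theorems 1 and 5). For unknown non-stationarity, their Theorem 6 gives

$$\tilde O\Big(\min\Big\{B_\star S\sqrt{ALK},\ \ B_\star S\sqrt{AK}+\big(B_\star^2S^2AT_\star(\Delta_c+B_\star\Delta_P)\big)^{1/3}K^{2/3}\Big\}\Big),$$

ignoring lower-order terms. To our knowledge this is still the best guarantee in that setting. Our main result, Theorem 3, improves it as follows.

- It attains the minimax variation rate without knowing $\Delta_c$ or $\Delta_P$. This saves a factor $(B_\star S)^{1/3}$ in the cost term and $S^{1/3}$ in the transition term.
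- It simultaneously attains the optimal switching rate $B_\star\sqrt{SALK}$, saving a factor $\sqrt S$.
- It does not need to know $T_\star$.

**Techniques.** The extra $B_\star$ factor arises because the optimal rate tolerates much more drift in costs than in transitions. The optimal value can therefore move considerably during a period in which no restart should occur, and tests that compare the present with the past restart too often. We instead compare two learners *over the same period*, giving them randomly interleaved episodes so that the unknown optimal values cancel (Section 7).

The extra $S$ factor arises because every fresh learner pays a burn-in of $B_\star S^2A$. We amortize this cost (Section 6). A *probe* plans with old transition data and uses fresh data to certify its value function. A counting argument shows that certification succeeds cheaply unless the old data are insufficient or outdated.

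**Related Work.** The two-phase scheme, the per-step penalty, and the use of different time scales for costs and transitions come from Chen and Luo (2022). Terminal costs follow Cohen et al. (2021). Our monotone bonus is that of MVP (Zhang et al., 2021), used for SSP by Tarbouriech et al. (2021), and our variance calculations follow this line of work.

Random re-exploration at several scales is due to Auer et al. (2019) and Chen et al. (2019). Wei and Luo (2021) turned it into the MASTER reduction, and Wang (2022) extended that reduction to learners that are not optimistic. Gerogiannis et al. (2026) obtain optimal switching regret in finite-horizon MDPs under reachability and change-separation assumptions, which we do not make. They also dispute a conditioning step in the analysis of MASTER. Our proof does not use that analysis.

The probe borrows two ideas: checking answers against a holdout and bounding the description length of the interaction (Dwork et al., 2015), and taking a union bound over profiles of visit counts (Zhang et al., 2024). The latter work removes the burn-in for time-inhomogeneous MDPs. The horizon-free, time-homogeneous version of that question is listed as open by Zhou et al. (2026), and we do not resolve it.

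## 2 Preliminaries

There are $S$ states, an additional goal state $g$, an initial state $s_{\rm init}$, and $SA$ state-action pairs. Action sets may depend on the state. In episode $k\le K$, playing $a$ in $s$ produces a cost in $[0,1]$ with mean $c_k(s,a)$ and a next state with law $P_{k,s,a}$. The law of this outcome depends only on $(k,s,a)$ and is fixed in advance. Every episode runs from $s_{\rm init}$ until $g$ is reached.

**Learning Objective.** As usual, each episode has an optimal policy $\pi_k^\star$ that reaches $g$ almost surely and whose value $V_k^\star$ satisfies the Bellman optimality equation. Put $v_k=V_k^\star(s_{\rm init})$. The dynamic regret $R_K$ is the learner's total cost minus $\sum_kv_k$.

Let $T_k(s)$ be the expected hitting time of $\pi_k^\star$ from $s$, and define

$$B=B_\star=\max_{k,s}V_k^\star(s),\qquad T_\star=\max_kT_k(s_{\rm init}),\qquad T_{\max}=\max_{k,s}T_k(s).$$

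We assume $B\ge1$, and that $B$, $T_{\max}$ and $K$ are known.

For an interval $I$ of episodes, $\Delta_{c,I}$ and $\Delta_{P,I}$ are the sums of $\|c_{k+1}-c_k\|_\infty$ and $\max_{s,a}\|P_{k+1,s,a}-P_{k,s,a}\|_1$ over $k,k+1\in I$. We omit $I$ when it is $[1,K]$. Let $L$ be one plus the number of $k$ with $(c_{k+1},P_{k+1})\ne(c_k,P_k)$. The lower-order terms involve

$$L_\Delta=1+ST_{\max}(\Delta_c/B+\Delta_P),\qquad \bar L=\min\{L,L_\Delta\}.$$

**Other Notations.** We write $pf$ and $\sigma(p,f)$ for the mean and standard deviation of $f$ under $p$, and $x_+=\max\{x,0\}$. The letter $C$ denotes absolute constants. Let $\iota=\ln(C_0SAKT_{\max}/\delta)$ for a large absolute constant $C_0$. Both $\tilde O$ and $\lesssim$ hide factors $C\iota^C$.

*With high probability* (w.h.p.) means with failure probability $e^{-C\iota}$, for a constant $C$ as large as needed. We use $e^{O(\iota)}$ such events, so they hold together with probability at least $1-\delta$.

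The algorithms use parameters $\lambda=C\iota$ and $\zeta=C\iota^2\ge\lambda$, and further parameters $\lambda_1,\lambda_2,\lambda_3$ of the form $C\iota^C$. They are chosen sufficiently large, in this order. We take $C_0$ large enough that all of them are at most $e^\iota$.

## 3 Lower Bounds

We recall the bounds against which optimality is measured. They are not used in our proofs.

Chen and Luo (2022, Appendix B.2) show that, for $T_\star\ge3B$ and $K\ge SA\ge10$, a random stationary instance forces expected regret $\Omega(B\sqrt{SAK})$. Concatenating $L$ independent instances, as in their proof, gives $\Omega(B\sqrt{SALK})$ for $K\ge SAL$. Their Theorem 1 is the variation lower bound quoted in the introduction.

## 4 Basic Framework: Bounded Rounds

Set

$$D=4B,\qquad H=\lceil208SKT_{\max}\rceil,\qquad \eta_0=\frac{B}{52ST_{\max}},\qquad \rho_0(n)=D\big(\sqrt{SAn}+S^2A\big).$$

A *round* starts at some state $s$ in some episode $k$. It ends when the learner reaches $g$ or *quits*. Quitting is allowed at any time. It is forced after $H$ steps, or once the cost of the round reaches $\bar C=CB\iota$.

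The *loss* $Y$ of the round is its cost, plus $D$ if the learner quits. Thus $Y\le Y_{\max}:=\bar C+1+D\lesssim D$. The *regret* of the round is $Y-V_k^\star(s)$. Its conditional mean is nonnegative for any learner, by the Bellman inequality and $D\ge B$.

Each episode begins with one round, called Phase 1, whose loss is $Y_k$. If that round ends by quitting, Phase 2 plays further rounds from the current state until $g$ is reached. If Phase 2 is entered $K^{(2)}$ times and has total actual cost $C^{(2)}$, then

$$R_K=\sum_{k}(Y_k-v_k)+\big(C^{(2)}-DK^{(2)}\big).\tag{1}$$

Call an interval $I$ *calm* if $\Delta_{c,I}+D\Delta_{P,I}\le\eta_0$.

**Lemma 1.** *A family of non-calm intervals overlapping only at endpoints has at most $208\bar L$ members. If $k,k'$ lie in a calm interval, then $|v_k-v_{k'}|\le B/S$.*

All proofs are in the appendix.

## 5 A Base Algorithm

Let $\mathcal V$ be the set of functions from states to $[0,D]$ that vanish at $g$. Define

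$$\beta(p,V,x)=\max\{\sqrt x\,\sigma(p,V),\,Dx\},\qquad \phi(p,V,x)=\big(pV-\beta(p,V,x)\big)_+.$$

The function $\phi$ is nondecreasing in $V$ (Lemma 3).

Given a nondecreasing map $V\mapsto Q_V\ge0$, to *act on $Q$* means the following. Hold the least $V\in\mathcal V$ with $V(s)=\min\{D,\min_aQ_V(s,a)\}$ for all $s\ne g$, which exists by the Knaster–Tarski theorem. Quit if $V(s)=D$ at the current state. Otherwise play a minimizing action.

A *run* $\mathcal R$ is a nonempty sequence of consecutive visits of a learner to one pair. Let $\hat P_{\mathcal R}$ be its empirical transition law and $\bar c_{\mathcal R}$ its mean observed cost, and put

$$\hat c_{\mathcal R}=\Big(\sqrt{\bar c_{\mathcal R}}-\sqrt{\lambda/|\mathcal R|}\Big)_+^2.$$

> **Algorithm 1: $\mathsf{Base}(n,\eta)$**
>
> Let $m=m(n)=\lceil\min\{B,\sqrt{n/S}\}\rceil$. Play at most $n$ rounds, grouped into blocks of $\lceil n/m\rceil$ rounds. At every step, act on
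> $$Q_V(s,a)=\max_{\mathcal R}\hat c_{\mathcal R}+6\eta+\max_{\mathcal R'}\phi\big(\hat P_{\mathcal R'},V,\lambda/|\mathcal R'|\big).\tag{2}$$
> Here $\mathcal R$ ranges over the runs of $(s,a)$ within the current block, and $\mathcal R'$ over all its runs so far. Empty maxima are zero.

Call $I$ *$(n,\eta)$-stable* if $\Delta_{c,I}\le m(n)\eta$ and $D\Delta_{P,I}\le\eta$. A calm interval is $(n,\eta_0)$-stable for every $n$.

**Theorem 1.** *Let $n\le e^{3\iota}$ and $\eta\ge D/H$. The episodes and starting states of the rounds may be chosen adaptively. W.h.p., whenever the rounds played so far by $\mathsf{Base}(n,\eta)$ lie in an $(n,\eta)$-stable interval, their total regret is at most*

$$52n\eta T+\tilde O(\rho_0(n)).$$

*Here $T=T_\star$ if all rounds start at $s_{\rm init}$, and $T=T_{\max}$ otherwise.*

For Phase 2 we use $\mathsf{Base}(n_0,\eta_0)$ with $n_0=\lceil\lambda_1S^2A\rceil$. An instance is kept across episodes and replaced by a fresh one after $n_0$ rounds.

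**Lemma 2.** *W.h.p., every episode ends and $C^{(2)}-DK^{(2)}\lesssim BS^2A\bar L$.*

## 6 Amortizing the Burn-In

For $n\le S^3A$, the term $DS^2A$ dominates $\rho_0(n)$. At these scales we estimate the optimal value by a cheaper procedure.

Successive calls to this procedure share an *archive* of transitions, initially empty. Let $N^0(s,a)$ and $P^0_{s,a}$ be its counts and empirical laws, the latter arbitrary when the count is zero. Both are frozen during a call.

Within a call, the *open run* of a pair consists of its visits since the call began or since its last discard. Let $N(s,a)$ be the largest power of two not exceeding the length of this run, and let $\mathcal R(s,a)$ be its first $N(s,a)$ visits. Let $\check c(s,a)$ be $\hat c_{\mathcal R(s,a)}$ rounded down to a multiple of $\eta_0$. If there are no such visits, set $N=\check c=0$. Write $N^+=\max\{N,1\}$.

> **Algorithm 2: $\mathsf{Probe}(\nu)$, for $SA\le\nu\le S^3A$**
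>
> Play up to $\nu$ rounds from $s_{\rm init}$, acting on
> $$Q^0_V(s,a)=\check c(s,a)+6\eta_0+\phi\big(P^0_{s,a},V,256\zeta/N^+(s,a)\big).$$
>
> **Test 1.** After each step, fail if the pair just played has been visited more than $N^0(s,a)/S$ times in this call.
>
> **Test 2.** Otherwise recompute $V$. While some pair with $N=N(s,a)\ge1$ violates
> $$\phi(P^0_{s,a},V,256\zeta/N)\le\phi(\hat P_{\mathcal R(s,a)},V,\lambda/N)+3\eta_0,\tag{3}$$
> discard its open run and recompute $V$. Fail at the $SA$-th discard of the call.
>
> **Test 3.** After each round, fail if $\sum_t(Y_t-V^t(s_{\rm init}))>\lambda_2D\sqrt{SA\nu}$. The sum is over the rounds of this call, and $V^t$ is the function held when round $t$ begins.
>
> On failure, quit any unfinished round and stop. If Test 2 or Test 3 failed, empty the archive. If the call ends in any other way, including an interruption between rounds, add all its transitions to the archive.

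**Theorem 2.** *Consider successive calls that share an archive and together play at most one round per episode. W.h.p.:*

*(a) Whenever the rounds played so far in a call lie in a calm interval, their regret is at most $\tilde O(D\sqrt{SA\nu})$.*

*(b) At most $\tilde O(S^2A\bar L)$ calls fail.*

**Technical Highlights.** The function $V$ depends on the fresh samples, and guaranteeing (3) uniformly over $V$ would cost a factor $S$. We therefore allow violations and bound their number. Given the archive, the entire sequence of value functions in a call is described by $\tilde O(SA)$ bits. For a fixed description, $SA$ violations on disjoint samples have probability at most $e^{-SA\zeta}$, which pays for the union bound.

## 7 Learning without Knowing the Non-Stationarity

Let $\rho(n)=\lambda_3\rho_0(n)$ and $\eta(n,\tau)=\rho_0(n)/(n\tau)$. Let $\mathcal T$ be the set of powers of two in $[1,2T_{\max}]$. These serve as guesses for $T_\star$.

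Phase 1 uses $J=O(\iota^2)$ *lanes*. Lane $0$ belongs to a learner called the *incumbent*. Every other lane has a length $n\le4K$, which is a power of two, and a type of *challenger*.

- For each $n>S^3A$ and each $\tau\in\mathcal T$ there is a *long* lane. Its challenger runs $\mathsf{Base}(n,\eta(n,\tau))$.
- For each $n\in[S^2A,S^3A]$ there is a *short* lane, with its own archive that survives restarts. Its challenger calls $\mathsf{Probe}(\lceil n^2/(S^3A)\rceil)$. If the probe fails, it continues with $\mathsf{Base}(n,\eta_0)$. If the probe finishes without failure, it stops playing.

Whenever it is selected, a challenger *reports* a number $\tilde Y_k$. This is its loss if it plays, and the average loss of its probe if it has stopped playing.

> **Algorithm 3: Phase 1**
>
> For cycles $\ell=1,2,\dots$, and for each $\tau\in\mathcal T$ in turn, run one *epoch* with $W=W_\ell=\lceil4K/\ell\rceil$ as follows.
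>
> 1. Start a fresh incumbent $\mathsf{Base}(W,\eta(W,\tau))$.
> 2. For each lane of length $n\le W$, tile the coming $W$ episodes by consecutive *windows* of length $n$. Activate each window independently with probability $\rho(n)/\rho(W)$. When an activated window begins, open a *duel* with a fresh challenger and a score $\chi=0$.
> 3. In episode $k$, draw a lane $j_k$ uniformly.
>    - If $j_k=0$, the incumbent plays. Add $Y_k$ to the score of every open duel.
>    - If lane $j_k$ has an open duel, select its challenger and subtract $\tilde Y_k$ from its score.
>    - If neither the incumbent nor a challenger plays, a copy of the incumbent plays and is then discarded.
> 4. After each episode, close every duel with $|\chi|\ge3\rho(n)$, counting an *alarm* if $\chi>0$. Also close duels whose windows have ended.
> 5. End the epoch, closing all duels, after $W$ episodes or once it has at least $a_0=4J+C\iota$ alarms.

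The use of copies makes the incumbent's evolution independent of the activations. The alarms are then a random sample of the windows on which the incumbent does badly, and each alarm represents about $\rho(W)$ regret.

**Theorem 3.** *Use Algorithm 3 in Phase 1 and the procedure of Section 5 in Phase 2. With probability at least $1-\delta$, both of the following hold:*

$$R_K\lesssim B_\star\sqrt{SALK}+B_\star S^4A^2L,\tag{4}$$

$$R_K\lesssim\big(B_\star SAT_\star(\Delta_c+B_\star^2\Delta_P)\big)^{1/3}K^{2/3}+B_\star\sqrt{SAL_\Delta K}+B_\star S^4A^2L_\Delta.\tag{5}$$

*The algorithm does not use $\Delta_c$, $\Delta_P$, $L$ or $T_\star$.*

No terms are omitted in these bounds. The first term of (4) dominates when $K\ge S^7A^3L$. When

$$K\ge\big(S^7A^3+B^2S^3A(T_{\max}/T_\star)^2\big)L_\Delta,$$

the right side of (5) is within a constant factor of its first term plus the stationary rate $B\sqrt{SAK}$. With the other parameters fixed, these conditions eventually hold whenever $L=o(K)$ and $\Delta_c+\Delta_P=o(K)$, respectively.

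## 8 Conclusion

In the leading terms, unknown non-stationarity costs only logarithmic factors in SSP. We make no optimality claim for the lower-order terms, whose powers of $S$ and $A$ are large. The algorithm still needs $B_\star$ and $T_{\max}$, and we have stated it with exact fixed points and have not analyzed its running time. Addressing these limitations is a natural next step.

---

## Appendix A. Preliminaries

**Extra Notations.** For a given learner, $t$ indexes rounds and $i$ indexes steps. Round $t$ starts at $s^t$ in episode $k(t)$. Step $i$ plays $(s_i,a_i)$ and moves to $s_i'$. We write $c_i$, $P_i$, $V_i^\star$ for its true mean cost, transition law and optimal value function. Its gap is

$$d_i=c_i+P_iV_i^\star-V_i^\star(s_i)\ge0.$$

Let $h(p,q)=\|\sqrt p-\sqrt q\|_2$, so that $h(p,q)^2\le\|p-q\|_1$.

### A.1 Auxiliary Lemmas

We use Freedman's (1975) inequality in the following standard form. For $e^{O(\iota)}$ martingale differences bounded by $b$, w.h.p. on every interval of indices,

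$$\Big|\sum X_i\Big|\le C\Big(\sqrt{\iota\sum\mathrm{Var}(X_i\mid\text{past})}+b\iota\Big).\tag{6}$$

For adapted $X_i\in[0,1]$, the conditional variance is at most the conditional mean, so (6) gives

$$\Big|\sqrt{\textstyle\sum X_i}-\sqrt{\textstyle\sum\mathbb E[X_i\mid\text{past}]}\Big|\le C\sqrt\iota.\tag{7}$$

For predictable functions with $|f_i|\le b$, apply (6) to $P_if_i^2-f_i(s_i')^2$. Using $\sigma(P_i,f_i^2)\le2b\,\sigma(P_i,f_i)$ and AM-GM, we obtain

$$\sum\sigma(P_i,f_i)^2\le2\sum\big(f_i(s_i')^2-f_i(s_i)^2\big)+2\sum\big(f_i(s_i)^2-(P_if_i)^2\big)+Cb^2\iota.\tag{8}$$

**Lemma 3.** *For $U,V\in\mathcal V$, we have $\phi(p,V,x)\le\phi(p,U,x)+\max_s(V(s)-U(s))_+$.*

*Proof.* Along the segment $V_y=U+y(V-U)$, the function $pV_y-\beta(p,V_y,x)$ is Lipschitz. At almost every $y$ its derivative is $q(V-U)$. Here either $q=p$, or $\sigma(p,V_y)\ge D\sqrt x$ and

$$q(s)=p(s)\Big(1-\sqrt x\,\frac{V_y(s)-pV_y}{\sigma(p,V_y)}\Big).$$

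In both cases $q$ is a probability vector. Integrate over $y$ and take positive parts. ∎

**Lemma 4.** *If $\max f-\min f\le b$ and $h=h(p,q)$, then*

$$|(q-p)f|\le2h\,\sigma(p,f)+bh^2,\qquad|\sigma(q,f)-\sigma(p,f)|\le bh.$$

*Proof.* Let $u=\sqrt q-\sqrt p$. For the first bound, apply $q-p=2u\sqrt p+u^2$ to $f-pf$ and use Cauchy–Schwarz. For the second, use $\sigma(q,f)\le\|\sqrt q\,(f-pf)\|_2\le\sigma(p,f)+bh$ and symmetry. ∎

For a run $\mathcal R$, let $\tilde c_{\mathcal R}$ and $\tilde P_{\mathcal R}$ be the averages of the true $c_i$ and $P_i$ over its visits.

**Lemma 5.** *Fix $e^{O(\iota)}$ functions $U\in\mathcal V$. W.h.p., every run of length $N$ and every such $U$ satisfy*

$$|\sqrt{\bar c}-\sqrt{\tilde c}|\le\sqrt{\lambda/N},\qquad h(\hat P,\tilde P)^2\le\lambda S/N,\qquad|(\hat P-\tilde P)U|\le\beta(\hat P,U,\lambda/N).$$

*Proof.* The first two bounds follow from (7), applied to the costs and to the indicator of each next state.

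By (6) and concavity of the variance in the distribution,

$$|(\hat P-\tilde P)U|\le C\big(\sigma(\tilde P,U)\sqrt{\iota/N}+D\iota/N\big).$$

Apply (7) to $(U-y)^2/D^2$ for all $y$ in a grid of $[0,D]$ with mesh $D/N$, and choose $y$ nearest to $\hat PU$. This gives $\sigma(\tilde P,U)\le\sigma(\hat P,U)+CD\sqrt{\iota/N}$, and the third bound follows. ∎

**Lemma 6.** *W.h.p., every round satisfies $\sum c_i\lesssim D$ and $\sum\sigma(P_i,V_i^\star)^2\lesssim D^2$. If its cost reaches $\bar C$, then $\sum d_i\ge2D$.*

*Proof.* All sums are over one round. Since $V_i^\star(s_i)-P_iV_i^\star\le c_i$, inequality (8) gives

$$\sum\sigma(P_i,V_i^\star)^2\le4B\sum c_i+CB^2\iota.$$

Telescoping gives $\sum c_i\le\sum d_i+B+\sum(V_i^\star(s_i')-P_iV_i^\star)$. By (6) and AM-GM, $\sum c_i\le2\sum d_i+CB\iota$.

By (7), the realized cost is then at most $4\sum d_i+CB\iota$, with a constant that does not depend on $\bar C$. This proves the last claim when $\bar C$ is large enough. Also by (7), $\sum c_i\le2(\bar C+1)+C\iota$, which proves the first two claims. ∎

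### A.2 From Bellman Errors to Regret

Consider a learner that holds a predictable $V\in\mathcal V$, equal to $V_i$ at step $i$ and to $V^t$ at the start of round $t$. Put

$$f_i=V_i^\star-V_i,\qquad e_i=c_i+P_iV_i-V_i(s_i).$$

**Lemma 7.** *Let $\eta\ge D/H$, $\kappa\ge1$ and $\Psi=D\sqrt{SAn}+\kappa DSA$. W.h.p. the following holds for every initial sequence of at most $n$ rounds. Suppose that in these rounds the learner quits voluntarily only where $V(s)=D$, and that:*

1. *$V^t(s^t)\le V^\star_{k(t)}(s^t)+o_t$ for some $o_t\ge0$.*
2. *The sup-norm changes of $V$ within rounds sum to $\Gamma\lesssim\Psi$.*
3. *$e_i\le u_i-2\eta$, where*
$$0\le u_i\lesssim\sqrt{\frac{c_i}{M_i}}+\frac{\sigma(P_i,V_i^\star)+\sqrt\kappa\,\sigma(P_i,f_i)}{\sqrt{N_i}}+\frac{\kappa D}{N_i}$$
*for positive numbers with $\sum1/M_i\lesssim DSA$ and $\sum1/N_i\lesssim SA$.*

*Then*

$$\sum_t\big(Y_t-V^t(s^t)+o_t\big)\le4\sum_to_t+\tilde O(\Psi).$$

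*By condition 1, the left side is at least the regret of these rounds.*

*Proof.* Let $q_t=D-V^\star_{k(t)}(s)\ge D/2$ if round $t$ quits at $s$, and $q_t=0$ if it reaches $g$. Define the nonnegative quantities

$$G=\sum d_i+\sum q_t,\qquad Z=\sum(u_i-e_i),\qquad\mathcal U=\sum u_i,\qquad\mathcal W=\sum\sigma(P_i,f_i)^2,$$

$$O=\sum o_t,\qquad O'=\sum\big(V^\star_{k(t)}(s^t)+o_t-V^t(s^t)\big),\qquad\Xi=G+Z+O'+\mathcal U.$$

We have $d_i-e_i=P_if_i-f_i(s_i)$. At the last state of round $t$, the function $V^\star_{k(t)}-V$ is at most $-q_t$, plus $D$ if the quit was forced. Let $F$ be the number of forced quits and $\mu=\sum(P_if_i-f_i(s_i'))$. Telescoping within rounds gives

$$G+Z+O'\le\mathcal U+\mu+\Gamma+O+DF.$$

A round with $H$ steps contributes at least $2\eta H\ge2D$ to $Z$. A round whose cost reaches $\bar C$ contributes at least $2D$ to $G$, by Lemma 6. Hence $DF\le(G+Z)/2$, and

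$$\Xi\le3\mathcal U+2\mu+2\Gamma+2O.$$

Cauchy–Schwarz and Lemma 6 give $\mathcal U\lesssim\Psi+\sqrt{\kappa SA\mathcal W}$, and (6) gives $\mu\lesssim\sqrt{\mathcal W}+D$. Therefore

$$\Xi\le2O+\tilde O\big(\Psi+\sqrt{\kappa SA\mathcal W}\big).\tag{9}$$

Next apply (8) to $f_i$. The first sum on its right telescopes to at most $2D\Gamma+D^2\cdot\#\{\text{quits}\}\le2D(\Gamma+G)$. The second is at most $2D\sum|d_i-e_i|\le2D\Xi$. Thus $\mathcal W\lesssim D(\Xi+\Psi)$. Substituting into (9) and using AM-GM yields $\Xi\le4O+\tilde O(\Psi)$.

Finally, the regret equals $G+\sum(\text{cost}_i-c_i)+\sum(V_i^\star(s_i')-P_iV_i^\star)$. By (6) and Lemma 6, this is at most $G+\tilde O(D\sqrt n)$. Adding $O'$ proves the lemma. ∎

## Appendix B. Omitted Details in Sections 4 and 5

### B.1 Proof of Lemma 1

Each non-calm interval contains a change and uses more than $\eta_0$ of the total $\Delta_c+D\Delta_P$. Their number is therefore at most $\min\{L,(\Delta_c+D\Delta_P)/\eta_0\}\le208\bar L$.

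On a calm interval, $V_k^\star(s)\le c_{k'}(s,a)+\eta_0+P_{k',s,a}V_k^\star$ for all $(s,a)$. Iterating along $\pi^\star_{k'}$ gives $v_k\le v_{k'}+\eta_0T_{\max}\le v_{k'}+B/S$. The reverse bound is symmetric. ∎

### B.2 Proof of Theorem 1

**Lemma 8.** *W.h.p. the following holds at all times. Let $k$ be the current episode, and let $k_0$ and $k_1$ be the episodes in which the learner and its current block began. Suppose $V\in\mathcal V$ satisfies $V(s)\le Q_V(s,a)+3\eta$ for all $(s,a)$, with $Q$ given by (2). Then*

$$V\le V_k^\star+\alpha T_k,\qquad\alpha=10\eta+\Delta_{c,[k_1,k]}+D\Delta_{P,[k_0,k]}.$$

*This does not depend on how the actions were chosen.*

*Proof.* Let $U=\min\{D,V_k^\star+\alpha T_k\}$. There are at most $K^3$ possible such functions, so Lemma 5 applies to all of them. It gives $\hat c_{\mathcal R}\le\tilde c_{\mathcal R}$ and $\phi(\hat P_{\mathcal R'},U,\lambda/|\mathcal R'|)\le\tilde P_{\mathcal R'}U$. Consequently,

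$$Q_U(s,a)\le c_k(s,a)+P_{k,s,a}U+\alpha-4\eta.$$

Suppose $\omega=\max(V-U)>0$ is attained at $s$. Then $s\ne g$ and $U(s)<D$. So $U(s)\ge c_k(s,a)+\alpha+P_{k,s,a}U$ for $a=\pi_k^\star(s)$. By Lemma 3,

$$V(s)\le Q_U(s,a)+\omega+3\eta\le U(s)+\omega-\eta,$$

a contradiction. ∎

*Proof of Theorem 1.* We verify the conditions of Lemma 7 with $\kappa=S$.

*Condition 1.* By Lemma 8 and stability, we may take $o_t=T(11\eta+\Delta_{c,[k_1,k(t)]})$. The cost variations of the blocks sum to at most $m\eta$, and $m\le n$. Hence

$$\sum o_t\le T\big(11n\eta+\lceil n/m\rceil m\eta\big)\le13n\eta T.$$

*Condition 2.* Within a block, the maxima in (2) range over growing sets. The least fixed point therefore increases coordinatewise, and its sup-norm changes sum to at most $SD$. There are at most $m$ blocks, so $\Gamma\le mSD\le SD+D\sqrt{Sn}$.

*Condition 3.* Cut each block greedily into segments of cost variation at most $\eta$. Each cut uses more than $\eta$ of the variation, so there are at most $2m$ segments in total. Let $M_i$ count the earlier visits to $(s_i,a_i)$ in the current segment, and let $N_i$ count all its earlier visits. Replace zero counts by one. Then $\sum1/M_i\lesssim mSA\le DSA$ and $\sum1/N_i\lesssim SA$.

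Applying Lemma 5 to the visits in the current segment gives

$$\max_{\mathcal R}\hat c_{\mathcal R}\ge\Big(\sqrt{(c_i-\eta)_+}-2\sqrt{\lambda/M_i}\Big)_+^2\ge c_i-\eta-4\sqrt{\lambda c_i/M_i}.\tag{10}$$

This is trivially true if there are no such visits.

For transitions, use the run of all earlier visits. (If there are none, then $e_i\le1+D-6\eta$, which suffices.) Stability gives $\|P_i-\tilde P\|_1\le\eta/D$. Write $V_i=V_i^\star-f_i$. Apply the third bound of Lemma 5 to $V_i^\star$, and its second bound together with Lemma 4 to $f_i$. This yields

$$P_iV_i-\phi(\hat P,V_i,\lambda/N_i)\le\eta+\tilde O\Big(\frac{\sigma(\hat P,V_i^\star)+\sqrt S\,\sigma(\hat P,f_i)}{\sqrt{N_i}}+\frac{SD}{N_i}\Big).$$

Moreover, $h(\hat P,P_i)\le\sqrt{\lambda S/N_i}+\sqrt{\eta/D}$. By Lemma 4, replacing $\hat P$ with $P_i$ in the two standard deviations adds at most

$$\tilde O\big(\sqrt{SD\eta/N_i}+SD/N_i\big)\le\eta+\tilde O(SD/N_i).$$

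The drift terms total $3\eta$, while (2) contains the penalty $6\eta$. So condition 3 holds, and Lemma 7 completes the proof. ∎

### B.3 Proof of Lemma 2

Apply Theorem 1 to the first $K+1$ instances. For large $\lambda_1$, a completed instance whose rounds span a calm interval has total loss at most

$$n_0B+n_0B/S+\tilde O(\rho_0(n_0))\le3Bn_0<Dn_0.$$

It therefore reaches $g$ at least once. Subtracting the charges for quitting, its actual cost is at most $D$ times the number of its rounds that reach $g$.

A completed instance that never reached $g$ would lie in one episode, hence be calm, which we have just excluded. So every completed instance ends an episode, and $K+1$ instances suffice.

By Lemma 1, at most $208\bar L+1$ instances are non-calm or incomplete. Each costs at most $n_0Y_{\max}\lesssim BS^2A$. The others cost at most $DK^{(2)}$ in total. ∎

## Appendix C. Omitted Details in Section 6

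For a given call, let $k_0$ be the first episode in which a probe played since the archive was last emptied, or since the start if it never was. The call is *clean* in episode $k$ if $[k_0,k]$ is calm.

The archived visits to a pair form a run in the sequence of all probe visits to that pair. Let $\tilde P^0$ be their average true transition law. Once Test 1 has been passed, we have $N\le N^0/S$. Lemma 5 then gives, for every pair with $N\ge1$,

$$h(P^0,\tilde P^0)^2\le\lambda S/N^0\le\lambda/N.\tag{11}$$

**Lemma 9.** *W.h.p., no call fails Test 2 while it is clean.*

*Proof.* Condition on the history at the start of the call's first round. This fixes $P^0$ and $k_0$.

*Step 1: a score.* Fix a pair $(s,a)$, a function $V\in\mathcal V$ and an integer $N\ge1$. Put

$$P=P_{k_0,s,a},\qquad x=\frac\zeta N,\qquad\varsigma^2=\sigma(P,V)^2+D\eta_0,\qquad\gamma=\min\Big\{\frac1{2D},\frac{\sqrt x}{\varsigma}\Big\}.$$

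For a visit with next state $s'$, let $\xi=V(s')-PV$. Give this visit the score

$$z=-\gamma\xi+\gamma^2\xi^2-\gamma\eta_0-4\gamma^2\varsigma^2.$$

While the call is clean, $|\mathbb E\xi|\le\eta_0$ and $\mathbb E\xi^2\le\varsigma^2$ conditionally on the past. Since $|\gamma\xi|\le1/2$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$e^{-\gamma\xi+\gamma^2\xi^2}\le1-\gamma\xi+4\gamma^2\xi^2.$$

Hence $\mathbb E[e^z\mid\text{past}]\le1$.

*Step 2: a violation has total score above $\zeta$.* Assume the call is clean and (11) holds. Suppose the $N$ visits in $\mathcal R(s,a)$ have total score at most $\zeta$. With bars denoting averages over these visits,

$$-\bar\xi+\gamma\overline{\xi^2}\le\eta_0+4\gamma\varsigma^2+x/\gamma.$$

Also $\beta(\hat P,V,\lambda/N)\le\sqrt{x\overline{\xi^2}}+Dx\le\gamma\overline{\xi^2}+x/\gamma$. Combining these and using the choice of $\gamma$,

$$\hat PV-\beta(\hat P,V,\lambda/N)\ge PV-\eta_0-4\gamma\varsigma^2-2x/\gamma\ge PV-\eta_0-6\varsigma\sqrt x-4Dx.$$

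Let $\sigma_0=\sigma(P^0,V)$. By (11), Lemma 4 and $\|\tilde P^0-P\|_1\le\eta_0/D$,

$$P^0V\le PV+\eta_0+2\sigma_0\sqrt x+Dx,\qquad\varsigma\le\sigma_0+D\sqrt x+2\sqrt{D\eta_0}.$$

Since $12\sqrt{D\eta_0x}\le\eta_0+36Dx$, we conclude that

$$P^0V-\big(\hat PV-\beta(\hat P,V,\lambda/N)\big)\le3\eta_0+8\sigma_0\sqrt x+47Dx\le3\eta_0+\beta(P^0,V,256x).$$

Rearranging and taking positive parts shows that (3) holds.

*Step 3: counting transcripts.* The *transcript* of the call lists, in order, every change of $(N(s,a),\check c(s,a))$, with the pair and the new values. For a discard, it also records where the discarded run began among the call's visits to that pair.

There are at most $2SA$ open runs during the call. Each contributes $O(\iota)$ entries, and each entry takes $e^{O(\iota)}$ values. So there are at most $\exp(CSA\iota^2)$ transcripts, where $C$ does not depend on $\zeta$.

Fix a possible transcript with $SA$ discards. For each discard it determines a pair, the value $N$, the indices of the visits in $\mathcal R(s,a)$, and the function $V$ held at that moment. The last holds because $V$ is a function of $P^0$, $N$ and $\check c$ only. These $SA$ sets of visits are disjoint.

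Now score the visits with these indices using these fixed functions, whether or not the transcript is realized, and stop when the call ends or ceases to be clean. By Step 1, the exponential of the accumulated score is a nonnegative supermartingale starting at one. It exceeds $e^{SA\zeta}$ with probability at most $e^{-SA\zeta}$.

For large $\zeta=C\iota^2$, a union bound shows that w.h.p. this happens for no transcript. By Step 2, a clean failure of Test 2 would make it happen for the realized transcript. ∎

### C.1 Proof of Theorem 2

*Part (a).* At the start of each round, (3) holds at all pairs with $N\ge1$, and $Q_V^0=6\eta_0$ at the other pairs. So $V$ satisfies the hypothesis of Lemma 8 with $\eta=\eta_0$, where the call's own data are treated as one block. On a calm interval this gives

$$V^t(s_{\rm init})\le v_{k(t)}+11\eta_0T_{\max}\le v_{k(t)}+B/S.\tag{12}$$

Test 3 was passed after every round except possibly the last. The regret is therefore at most

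$$\lambda_2D\sqrt{SA\nu}+Y_{\max}+\nu B/S.$$

Since $\nu\le S^3A$, we have $\nu B/S\le B\sqrt{SA\nu}$. This proves (a).

*Part (b).* We first show that a clean call does not fail Test 3. Apply Lemma 7 with $\kappa=1$, $o_t=B/S$ and $M_i=N_i=N^+(s_i,a_i)$.

Condition 1 is (12). The transcript has $O(SA\iota)$ entries, so $\Gamma\lesssim DSA$. There are at most $2SA$ open runs, so $\sum1/N_i\lesssim SA$.

Condition 3 is trivial when $N=0$. Otherwise, the argument for (10) and the rounding give

$$c_i-\check c(s_i,a_i)\le2\eta_0+4\sqrt{\lambda c_i/N_i}.$$

By (11), Lemma 4 and $\|P_i-\tilde P^0\|_1\le\eta_0/D$,

$$P_iV_i-\phi(P^0,V_i,256\zeta/N_i)\le\eta_0+\tilde O\Big(\frac{\sigma(P^0,V_i)}{\sqrt{N_i}}+\frac D{N_i}\Big)\le2\eta_0+\tilde O\Big(\frac{\sigma(P_i,V_i)}{\sqrt{N_i}}+\frac D{N_i}\Big).$$

The drift terms total $4\eta_0$, against the penalty $6\eta_0$. Since $\sigma(P_i,V_i)\le\sigma(P_i,V_i^\star)+\sigma(P_i,f_i)$, condition 3 follows.

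Lemma 7 now bounds the statistic of Test 3 by $\tilde O(\nu B/S+D\sqrt{SA\nu}+DSA)=\tilde O(D\sqrt{SA\nu})$. The hidden factor does not depend on $\lambda_2$, so the test passes for large $\lambda_2$.

Together with Lemma 9, this shows that the archive is emptied in episode $k$ only if $[k_0,k]$ is not calm. These intervals are disjoint, so there are at most $208\bar L$ emptyings.

Between emptyings, each failure of Test 1 either makes a zero archive count positive or multiplies a count by at least $1+1/S$. Counts never exceed $KH$, so there are $O(S^2A\iota)$ such failures per period. This proves (b). ∎

## Appendix D. Omitted Details in Section 7

**Notations.** Let $\tau^\star\in\mathcal T$ satisfy $T_\star\le\tau^\star\le2T_\star$. The short lanes and the long lanes with $\tau=\tau^\star$ are *principal*. An interval is *regular* for a principal lane of length $n$ if it is calm (short lane) or $(n,\eta(n,\tau^\star))$-stable (long lane). Regularity passes to subintervals. All penalties used by Algorithm 3 are at least $D/H$, so Theorem 1 applies.

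Let $Jr_k$ be the expected regret that the incumbent, in its current state, would incur by playing episode $k$. Then $0\le r_k\le Y_{\max}$. Write $r(I)=\sum_{k\in I}r_k$.

For an initial part $I$ of the lifetime of a duel in lane $j$, let $\chi(I)$ be its score after $I$, and put

$$X(I)=\sum_{k\in I:\,j_k=j}(\tilde Y_k-v_k).$$

### D.1 Single Duel Analysis

**Lemma 10.** *For large $\lambda_3$, w.h.p. the following hold for every duel in a lane of length $n$ and every such $I$.*

*(a) $|\chi(I)+X(I)-r(I)|\le\rho(n)$.*

*(b) $X(I)\ge-\rho(n)$ if the lane is long or $I$ is calm.*

*(c) $X(I)\le\rho(n)$ if the lane is principal and $I$ is regular.*

*In addition:*

*(d) If an epoch $\mathcal E$ has $\tau=\tau^\star$ and is $(W,\eta(W,\tau^\star))$-stable, then $r(\mathcal E)\le2\rho(W)$.*

*Proof.* We have

$$\chi(I)+X(I)-r(I)=\sum_{k\in I}\big(\mathbb 1\{j_k=0\}Y_k-\mathbb 1\{j_k=j\}v_k-r_k\big).$$

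Each summand has conditional mean $(v_k+Jr_k)/J-v_k/J-r_k=0$ and size $\tilde O(D)$. So (6) proves (a).

Likewise, $\mathbb 1\{j_k=0\}(Y_k-v_k)-r_k$ is a martingale difference. Together with Theorem 1, this proves (d).

Rounds have nonnegative expected regret, so any $t$ consecutive rounds played by a challenger have regret at least $-\tilde O(D\sqrt t)$. On a regular interval, the regret of the rounds it plays is at most $\tilde O(\rho_0(n))$, by Theorems 1 and 2(a). For short lanes this uses $52n\eta_0T_\star\le nB/S\le BS^2A$.

It remains to treat reports made after a successful probe, when $I$ is calm. By the lower bound just stated, Theorem 2(a) and Lemma 1, each such report satisfies

$$|\tilde Y_k-v_k|\lesssim D\sqrt{SA/\nu}+B/S.$$

There are at most $n\le S^3A$ of them, and $\nu\ge n^2/(S^3A)$. Their total error is thus $\tilde O(DS^2A)$. This completes (b) and (c). ∎

### D.2 Single Epoch Regret Analysis

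We first make the independence precise. Condition on the history before an epoch. Draw in advance the lanes and the environment's random seeds for the next $W$ episodes, stopping at $K$. These determine the incumbent's evolution over this *planned range*, as if the epoch were never ended early. They therefore determine all the $r_k$ in that range. The activations are independent of these draws. We may thus apply (7) to any list of windows selected using the $r_k$ and the environment.

**Lemma 11.** *W.h.p., an epoch with $\tau=\tau^\star$ that is ended by alarms is either not calm or not $(W,\eta(W,\tau^\star))$-stable.*

*Proof.* Let $I^\dagger$ be the longest prefix of the planned range with $r(I^\dagger)\le2\rho(W)$. List, over all lanes, the windows $I$ with $r(I\cap I^\dagger)\ge\rho(n)$. In each lane their activation probabilities sum to at most $r(I^\dagger)/\rho(W)\le2$. By (7), fewer than $a_0$ listed windows are activated.

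If the epoch is stable, it is contained in $I^\dagger$ by Lemma 10(d). If it is also calm, Lemma 10(a) and (b) show that a duel raising an alarm has $r\ge3\rho(n)-2\rho(n)$ over its lifetime. Every alarm then comes from a different activated window of the list. So there are fewer than $a_0$ alarms. ∎

**Lemma 12.** *W.h.p., for every epoch $\mathcal E$ and every power of two $n^\star$,*

$$r(\mathcal E)\lesssim\rho(W)+|\mathcal E|\frac{\rho(n^\star)}{n^\star}+\sum_{I\in\mathcal B(\mathcal E)}\rho(|I|).$$

*Here $\mathcal B(\mathcal E)$ is the set of irregular windows of principal lanes that lie in $\mathcal E$ and have length at most $n^\star$.*

*Proof.* Consider dyadic intervals aligned with the start of the epoch. Call such an interval *heavy* if $r(I)\ge5\rho(|I|)$. Intervals of length at most $S^2A$ are not heavy, since $Y_{\max}S^2A\le\rho(1)$ for large $\lambda_3$. So every heavy interval in $\mathcal E$ is a window of exactly one principal lane.

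Suppose a heavy regular window in $\mathcal E$ is activated. By Lemma 10(a) and (c), its score never falls below $-2\rho(n)$, and it reaches $3\rho(n)$ by the end of the window. Hence it raises an alarm. The epoch has at most $a_0+J$ alarms.

List the heavy regular windows of the planned range in order of their right endpoints. Those contained in $\mathcal E$ form a prefix of the list. Inequality (7) holds for all prefixes simultaneously, so

$$\sum_{I\subseteq\mathcal E\text{ heavy and regular}}\frac{\rho(|I|)}{\rho(W)}\le2(a_0+J)+C\iota.\tag{13}$$

Partition $\mathcal E$ into $\lfloor|\mathcal E|/n^\star\rfloor$ dyadic intervals of length $n^\star$ and $O(\iota)$ shorter ones. Call these the roots. Repeatedly halve any heavy piece. Each final piece is not heavy, and it is either a root or half of a heavy interval. Thus

$$r(\mathcal E)\le5\sum_{\text{roots }I}\rho(|I|)+10\sum_{I\subseteq\mathcal E\text{ heavy},\ |I|\le n^\star}\rho(|I|).$$

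The first sum is at most $|\mathcal E|\rho(n^\star)/n^\star+O(\iota)\rho(W)$. In the second, the regular windows are bounded by (13) and the others belong to $\mathcal B(\mathcal E)$. ∎

### D.3 Full Regret Guarantee

Let $\Sigma$ be the sum of $\rho(W)$ over all epochs.

**Lemma 13.** *W.h.p., $R_K\lesssim r([1,K])+\Sigma+BS^4A^2\bar L$.*

*Proof.* By (1) and Lemma 2, it suffices to bound the regret of Phase 1. By (6), the rounds played by incumbents and their copies have regret at most $Jr([1,K])+\tilde O(D\sqrt K)$. Note that $D\sqrt K\le\Sigma$.

A duel ends with $\chi\ge-3\rho(n)-Y_{\max}$. By Lemma 10(a), a long duel with lifetime $I$ therefore has regret $X(I)\le r(I)+5\rho(n)$. The terms $r(I)$ sum to at most $Jr([1,K])$.

A short duel with a calm lifetime and no probe failure has regret $\tilde O(D\sqrt{SA\nu})=\tilde O(Dn/S)$, by Theorem 2(a).

Let $\omega(n)=\rho(n)$ for long lanes and $\omega(n)=Dn/S$ for short lanes. In both cases,

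$$\omega(n)\le\rho(n),\qquad\omega(n)\rho(n)\lesssim D^2SAn.$$

By (7), a lane of length $n\le W$ has $\tilde O\big(1+\frac{W\rho(n)}{n\rho(W)}\big)$ duels in an epoch. Their charges $\omega(n)$ total

$$\tilde O\big(\rho(W)+D^2SAW/\rho(W)\big)=\tilde O(\rho(W)).$$

Summing over lanes and epochs gives $\tilde O(\Sigma)$.

Two kinds of short duels remain. By Lemma 1, each lane has $O(\bar L)$ duels with a non-calm lifetime, and each has regret at most $nY_{\max}\lesssim DS^3A$. By Theorem 2(b), each lane has $\tilde O(S^2A\bar L)$ calm duels with a failed probe. Each of these has regret $\tilde O(DS^2A)$, by Lemma 10(c). Together they contribute $\tilde O(BS^4A^2\bar L)$. ∎

Define

$$\Phi_I(n)=T_\star\Big(n\big(\Delta_{c,I}/B+B\Delta_{P,I}\big)+\sqrt{Sn}\,\Delta_{c,I}\Big),\qquad\Phi=\Phi_{[1,K]}.$$

Since $n/m(n)\le n/B+\sqrt{Sn}$ and $\tau^\star\le2T_\star$,

$$I\text{ is not }(n,\eta(n,\tau^\star))\text{-stable}\quad\Longrightarrow\quad\rho_0(n)\le8\Phi_I(n).\tag{14}$$

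**Lemma 14.** *W.h.p., $\Sigma\lesssim B\sqrt{SALK}+BS^2AL$. Moreover, for every $n^\star\ge1$,*

$$\Sigma\lesssim B\sqrt{SA\bar LK}+BS^2A\bar L+\Phi(n^\star)+K\rho_0(n^\star)/n^\star.$$

*Proof.* Let $E\le K$ be the number of cycles before the one containing episode $K$. Summing over cycles gives

$$\Sigma\lesssim B\sqrt{SA(E+1)K}+BS^2A(E+1).\tag{15}$$

Both claims follow if $E\le1664\bar L$, so assume otherwise.

Consider the epochs with $\tau=\tau^\star$ in cycles $\ell\in(E/2,E]$. There are at least $E/2$ of them. At most $E/4$ reach their planned length, because that length is at least $4K/E$. At most $208\bar L<E/8$ are non-calm. By Lemma 11, at least $E/8$ are not $(W_\ell,\eta(W_\ell,\tau^\star))$-stable.

Each of these contains a change, so $E\le8L$. With (15), this proves the first claim.

These epochs are disjoint and have $W_E\le W_\ell\le2W_E$. Summing (14) over them gives $E\rho_0(W_E)\le C\Phi(W_E)$. Also $E\le5K/W_E$, and (15) gives $\Sigma\lesssim E\rho_0(W_E)$. Therefore

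$$\Sigma\lesssim\min\{\Phi(W_E),\ K\rho_0(W_E)/W_E\}.$$

The first expression is nondecreasing in $W_E$ and the second is decreasing. Their minimum is thus at most $\Phi(n^\star)+K\rho_0(n^\star)/n^\star$. ∎

### D.4 Proof of Theorem 3

Let $\mathcal B$ be the union of the sets $\mathcal B(\mathcal E)$. Lemmas 12 and 13 give, for every power of two $n^\star$,

$$R_K\lesssim\Sigma+K\frac{\rho_0(n^\star)}{n^\star}+\sum_{I\in\mathcal B}\rho_0(|I|)+BS^4A^2\bar L.\tag{16}$$

The members of $\mathcal B$ that belong to one lane are disjoint.

*The switching bound.* Each lane has at most $L$ irregular windows, so the sum over $\mathcal B$ is $\tilde O(L\rho_0(n^\star))$. Choose $n^\star\in[K/L,2K/L]$ and apply the first part of Lemma 14. This gives (4).

*The variation bound.* By Lemma 1, short lanes contribute $\tilde O(BS^2A\bar L)$ to the sum over $\mathcal B$. By (14), long lanes contribute $\tilde O(\Phi(n^\star))$. With the second part of Lemma 14, inequality (16) becomes

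$$R_K\lesssim K\frac{\rho_0(n^\star)}{n^\star}+\Phi(n^\star)+B\sqrt{SAL_\Delta K}+BS^4A^2L_\Delta.\tag{17}$$

Let $\Lambda=T_\star(\Delta_c/B+B\Delta_P)$. The right side of (5) is

$$R=(B^2SA\Lambda)^{1/3}K^{2/3}+B\sqrt{SAL_\Delta K}+BS^4A^2L_\Delta.$$

Put $x=K/R$ and $y=1+B^2SAx^2+BS^2Ax$, and choose a power of two $n^\star\in[y,2y]$. Then $K\rho_0(n^\star)/n^\star\le8R$.

The definitions of $R$ and $L_\Delta$ give

$$B^2SA\Lambda x^2\le R,\qquad B^2SAL_\Delta x\le R,\qquad BL_\Delta\le R,\qquad\max\{\Lambda,T_\star\Delta_c\}\le BL_\Delta/S.$$

It follows that $\Lambda y\le3R$. Since $\sqrt{Sy}\le2S+2BS^2Ax$, it also follows that $T_\star\Delta_c\sqrt{Sy}\le4R$. Hence $\Phi(n^\star)\le14R$, and (17) gives $R_K\lesssim R$. This is (5). ∎
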